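\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,mathrsfs,hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\hM}{\hat M}
\newcommand{\hg}{\hat g}
\newcommand{\hx}{\hat x}
\newcommand{\dr}{\mathscr D_R}
\newcommand{\lr}{\mathscr L_R}
\newcommand{\Rol}{\mathsf{Rol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}

\begin{document}

\title[Non-open rolling orbits in dimensions 2 and 3]{Non-open orbits for the rolling of $2$-dimensional against $3$-dimensional Riemannian manifolds}
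\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Riemannian surface $M$ rolling against a Riemannian $3$-manifold $\hM$, without slipping or spinning, is a control system with an eight-dimensional state space. Mortada, Chitour, Kokkonen and Wehbe described some of its non-open orbits. They asked whether orbits of dimension $6$ exist and whether there are further orbits of dimension $7$. We answer both questions affirmatively. For arbitrary smooth metrics, we classify the local orbits by necessary and sufficient conditions at the points of an open dense subset of every orbit. At these points, dimension $6$ occurs in exactly two ways: a sphere rolls against a Sasakian manifold, or a plane rolls against a metric built from a solution of the inviscid Burgers equation. Dimension $7$ comes from a twisted product structure on $\hM$ or from a second metric on $\hM$ with the same geodesics. For real analytic metrics we deduce a necessary and sufficient condition for complete controllability.
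\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This article is concerned with a Riemannian surface $(M,g)$ that rolls against a three-dimensional Riemannian manifold $(\hM,\hg)$ with neither slipping nor spinning. A state consists of a point of each manifold and a linear isometric embedding of the first tangent space into the second. The states form a manifold $Q$ of dimension eight, and the admissible motions are the curves tangent to a distribution $\dr$ of rank two. This intrinsic model is developed in \cite{AS} for two surfaces, in \cite{CK,GGMS} for manifolds of equal dimension, and in \cite{CK,MKC} for different dimensions.

The basic problem is to read off from the two metrics which states can be joined by rolling. The states reachable from a given one form its orbit, and the system is completely controllable if there is only one orbit. Since $Q$ is connected, this fails exactly when some orbit is not open.

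For two surfaces, the non-open orbits come from local isometries \cite{AS}. For two $3$-manifolds they were classified locally by Chitour and Kokkonen \cite{CK3}, who found warped products and a class of contact manifolds in addition to isometries. Rolling against a space form of the same dimension is treated in \cite{CK2}, and sufficient conditions for controllability in higher dimension are given in \cite{Grong}. A $3$-manifold rolling against a surface is studied in \cite{MKC}.

The problem is not symmetric in the two manifolds, and the case considered here was taken up by Mortada, Chitour, Kokkonen and Wehbe \cite{MCKW}. Their main theorem restricts the dimension of a non-open orbit to $2,5,6,7$. It relates dimensions $2$ and $5$ to totally geodesic surfaces and warped products, and they exhibit orbits of dimension $7$ when $M$ has constant curvature and $\hM$ is the product of an interval and a surface of constant curvature. In the general case the theorem gives only the lower bound $6$. They ask whether dimension $6$ occurs and whether there are other orbits of dimension $7$. We know of no later answer to these questions.

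We complete the classification in Theorem \ref{main}. It determines the dimension of the local orbit at every \emph{regular} state, and the regular states contain an open dense subset of every orbit. Apart from the totally geodesic case, the non-open local orbits at such states are the following.
\begin{itemize}
\item In dimension $5$, the manifolds are warped products with matching warping functions. The fibre of $\hM$ may be any surface.
\item In dimension $6$ there are two families. Either $M$ has constant curvature $K>0$ and $K\hg$ is Sasakian, or $M$ is flat and
\[
\hg=dr^2+f(r,y)^2(dy^2+dz^2),\qquad f_y+\nu ff_r=0,
\]
for a constant $\nu\neq0$.
\item In dimension $7$, either $\hg$ is a twisted product, or it has the same unparametrized geodesics as a metric not conformal to it. Both obstructions act on every surface $M$. For instance, no surface has an open orbit against an ellipsoid in $\R^4$.
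\end{itemize}
All these descriptions are local, and we claim no general normal form at non-regular states. They give a sufficient condition for complete controllability, which is also necessary for real analytic metrics (Corollary \ref{cor:control}). If the metrics are analytic and $\hM$ is complete, only the Sasakian family occurs in dimension $6$ (Corollary \ref{cor:six}).

The proof starts from the observation that the first Lie bracket of $\dr$ is the vector field of a free rigid body, or Euler top, whose inverse inertia tensor is the difference of the two curvatures. Its flow preserves the orbits, and we use this flow in place of higher brackets. The main point is that the angle through which the top turns in one period is a first integral, unless the orbit imposes no constraint on $M$. We use the differentiated form of Montgomery's formula \cite{Mont} for that angle. Two other ingredients have close precedents. The Sasakian family is the counterpart of the contact case of \cite{CK3}, and the algebraic step in Proposition \ref{pr:rank4}(b) parallels the passage from light cone compatibility to Weyl compatibility in \cite{MS}.

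Sections \ref{s:not} and \ref{s:roll} fix the notation and recall the control system. The main results are stated in Section \ref{s:main} and proved in Sections \ref{s:zero} and \ref{s:nonzero}. The Appendix contains two lemmas on the Euler top.

\section{Notations}\label{s:not}

All objects are $C^\infty$. The manifolds $M$ and $\hM$ are connected and oriented, and need not be complete. Both Levi-Civita connections are written $\nabla$. On $M$, the Gaussian curvature is $K$ and the rotation by $\pi/2$ is $\iota$. On $\hM$ we write $\ip vw$ and $v\times w$ for the scalar and cross products, and $e^{tw}$ for the exponential of $v\mapsto tw\times v$. We put $(v\otimes w)z=\ip wz v$ and $v\odot w=v\otimes w+w\otimes v$, and identify scalars with multiples of the identity. When a unit vector $\xi$ is given, $v'=v-\ip v\xi\xi$.

The curvature $\hat R(v,w)=[\nabla_v,\nabla_w]-\nabla_{[v,w]}$ of $\hM$ has the form
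\begin{equation}\label{eq:G}
\hat R(v,w)z=-G(v\times w)\times z,\qquad G=\tfrac12\mathrm{scal}-\mathrm{Ric}.
\end{equation}
For a unit vector $Z$, the plane $Z^\perp$ has sectional curvature $\ip{GZ}Z$. The second Bianchi identity reads $\operatorname{div}G=0$.

A \emph{twisted product} is a metric $dr^2+f^2h$, where $h$ is a metric on a surface and $f>0$ may depend on all three variables. It is a warped product if $f=f(r)$. The field $\xi=\partial_r$ satisfies
\begin{equation}\label{eq:twist}
\nabla_v\xi=a\,v'\quad\text{for all }v,
\end{equation}
with $a=f_r/f$. Conversely, a unit field satisfying \eqref{eq:twist} is locally the gradient of a function $r$, and its flow rescales $\hg-dr^2$. Hence it comes locally from a twisted product. Differentiating \eqref{eq:twist} and using \eqref{eq:G}, one gets
\begin{equation}\label{eq:twistG}
\ip{Gv}w=-(\xi a+a^2)\ip vw,\qquad \ip{G\xi}v=da(v)\qquad(v,w\perp\xi).
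\end{equation}

Two metrics are \emph{geodesically equivalent} if they have the same unparametrized geodesics. By a theorem of Sinjukov (see \cite{BM}), the Riemannian metrics geodesically equivalent to $\hg$ are the metrics $(\det L)^{-1}\ip{L^{-1}\cdot}{\cdot}$, where $L$ is symmetric, positive definite and satisfies
\begin{equation}\label{eq:L}
\nabla_vL=v\odot\mu\quad\text{for all }v
\end{equation}
for some vector field $\mu$. Locally, any symmetric solution of \eqref{eq:L} becomes positive definite after adding a constant. The local normal forms of such pairs of metrics are due to Levi-Civita; see \cite{TM}.

The orbits of a distribution are connected immersed submanifolds, and all Lie brackets of its sections are tangent to them \cite{Suss}. In the real analytic case the sections and their brackets span the tangent spaces of the orbits \cite{Nag}.

\section{Rolling Motion as a Control System}\label{s:roll}

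\subsection{The State Space $Q$}

Let $Q$ be the manifold of triples $q=(x,\hx;A)$ with $A:T_xM\to T_{\hx}\hM$ a linear isometric embedding. We set $Z=AX\times AY$, where $(X,Y)$ is any positive orthonormal basis of $T_xM$.

A tangent vector to $Q$ is written $(y,v,w)\in T_xM\oplus T_{\hx}\hM\oplus T_{\hx}\hM$. It is the velocity of a curve along which $\dot x=y$, $\dot{\hx}=v$, and the covariant derivative of $A$ is $w\times A$. The covariant derivative of $Z$ is then $w\times Z$.

\subsection{Rolling Lift, Distribution and Orbit}

The rolling lift of $X\in T_xM$ is $\lr(X)=(X,AX,0)$, and these vectors form $\dr$. A submanifold of $Q$ is \emph{invariant} if $\dr$ is tangent to it.

\begin{definition}
A \emph{local orbit} is an orbit of the restriction of $\dr$ to an open subset of $Q$. A local orbit containing $q_0$ is a \emph{rolling neighbourhood} $O(q_0)$ of $q_0$. We let $d(q_0)$ be the least dimension of a rolling neighbourhood of $q_0$.
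\end{definition}

The rolling neighbourhoods of \cite{MCKW} are those for which the open set is the preimage of an open subset of $M$. To \emph{shrink} $O(q_0)$ is to make the open set smaller. All small enough rolling neighbourhoods have dimension $d(q_0)$, and they lie in any given invariant submanifold through $q_0$. For analytic metrics, $d(q_0)$ is the dimension of the full orbit of $q_0$.

\subsection{Lie Brackets and Rolling Curvature}

Let $X$ be a vector field on $M$, let $u=AX$, and let $D_u$ denote covariant differentiation along $\lr(X)$. Thus $D_uZ=0$. If $(y,v,w)$ is a vector field on an invariant submanifold, the bracket formulas of \cite{CK} (see also \cite[Proposition 3.10]{MCKW}) and \eqref{eq:G} give
\begin{equation}\label{eq:br}
[\lr(X),(y,v,w)]+\lr(\nabla_yX)=\big(D_uy,\ D_uv-w\times u,\ D_uw+G(u\times v)-Ku\times Ay\big).
\end{equation}
The right-hand side is therefore tangent to the submanifold. In particular, for a positive orthonormal frame $(X,Y)$,
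\[
[\lr(X),\lr(Y)]=\lr([X,Y])+\Rol,\qquad \Rol:=(0,0,(G-K)Z).
\]

\section{Rolling of 2-dimensional against 3-dimensional Riemannian manifolds}\label{s:main}

\subsection{Preliminaries}

We use the following quantities on $Q$:
\begin{gather*}
\sigma=\ip{GZ}Z,\qquad S=G-\sigma,\qquad \Pi=SZ,\qquad \Delta=\det S,\\
\delta=\sigma-K,\qquad B=G-K,\qquad \rho=BZ=\Pi+\delta Z.
\end{gather*}
The vector $\Pi$ is orthogonal to $Z$. Up to sign, its components are the functions $\Pi_X,\Pi_Y$ of \cite{MCKW}. Note that $\Delta\ne0$ implies $\Pi\neq0$.

A state $q_0$ is \emph{regular} if each of $\Pi$ and $\Delta$ either is non-zero at $q_0$ or vanishes on a rolling neighbourhood of $q_0$. In any local orbit, the non-regular states lie in the boundaries of the zero sets of $\Pi$ and $\Delta$. They are therefore nowhere dense in that orbit.

The \emph{Gauss map} $\Gamma(q)=(\hx,Z)$ takes values in the unit tangent bundle of $\hM$. The kernel of $\Gamma_*$ consists of the vectors $(y,0,tZ)$. It contains the \emph{spin field} $J=(0,0,Z)$, whose flow is $e^{\theta J}:A\mapsto Ae^{\theta\iota}$. A local orbit $O$ is \emph{saturated} if $\ker\Gamma_*\subset TO$.

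\begin{lemma}\label{le:sat}
The Gauss map has constant rank on every local orbit $O$. If $O$ is not saturated, then $J\notin TO$ on an open dense subset of $O$.
\end{lemma}

\begin{proof}
Let $F(M)$ and $F(\hM)$ be the bundles of positive orthonormal frames. Sending a pair of frames $(X_i),(e_i)$ to the map $X_1\mapsto e_1$, $X_2\mapsto e_2$ makes $F(M)\times F(\hM)$ a principal $SO(2)$-bundle over $Q$. The preimage $\tilde O$ of $O$ is an orbit, in an open set, of three vector fields. These are the generator of the diagonal $SO(2)$-action and, for $i=1,2$, the sum of the $i$-th standard horizontal fields of the two factors. Their flows act on each factor separately, so they preserve $T\tilde O\cap(TF(M)\oplus0)$. This space thus has constant dimension, and it projects isomorphically onto $TO\cap\ker\Gamma_*$.

Suppose that $J$ is tangent to $O$ on a non-empty open subset. By \eqref{eq:br}, so are all $(0,Z\times u,0)$, and hence all $(y,0,0)$. By the first assertion, $O$ is saturated.
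\end{proof}

\subsection{Main Results}

Consider the following conditions on a state $q_0=(x_0,\hx_0;A_0)$ with normal $Z_0$. All the objects in them are required to exist only near $x_0$ and $\hx_0$.

\begin{itemize}
\item[(W)] There are functions $\phi$ on $M$, $\hat\phi$ on $\hM$, and $\Psi$ of one variable, such that $d\hat\phi\neq0$ and
\[
\Hess\phi=\Psi(\phi)g,\quad \Hess\hat\phi=\Psi(\hat\phi)\hg,\quad \phi(x_0)=\hat\phi(\hx_0),\quad d\phi|_{x_0}=d\hat\phi\circ A_0 .
\]
\item[(S)] $K=b^2$ for a constant $b\neq0$, and $\hM$ carries a unit field $\xi$ with $\nabla_v\xi=b\,\xi\times v$ for all $v$. In other words, $K$ is a positive constant and $K\hg$ is Sasakian.
\item[(H)] $M$ is flat, $\hg=dr^2+f(r,y)^2(dy^2+dz^2)$, and $Z_0\perp\partial_r$. Here $f>0$ solves the Hopf (inviscid Burgers) equation $f_y+\nu ff_r=0$ for a constant $\nu\ne0$.
\item[(L)] Equation \eqref{eq:L} has a symmetric solution $L$ of which $Z_0$ is not an eigenvector.
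\item[(T)] $\hg=dr^2+f^2h$ is a twisted product, and $Z_0\perp\partial_r$.
\end{itemize}

Under (W), the unit field along $\grad\hat\phi$ satisfies \eqref{eq:twist}, and $\hg$ is a warped product with warping function $|d\hat\phi|$. The same holds for $g$ where $d\phi\ne0$.

\begin{theorem}\label{main}
Let $(M,g)$ and $(\hM,\hg)$ be smooth Riemannian manifolds of dimensions $2$ and $3$, and let $q_0\in Q$.
\begin{itemize}
\item[(i)] $\Pi$ vanishes on a rolling neighbourhood of $q_0$ if and only if $A_0T_{x_0}M$ is tangent to a totally geodesic surface $\hat N$. In that case $d(q_0)=2$ if $A_0$ is the differential of a local isometry from $M$ to $\hat N$, and $d(q_0)=5$ otherwise.
\end{itemize}
Assume now that $\Pi(q_0)\ne0$. Then $d(q_0)\ge5$, and the following hold.
\begin{itemize}
\item[(ii)] $d(q_0)=5$ if and only if \textup{(W)} holds.
\item[(iii)] $d(q_0)=6$ if and only if \textup{(S)} or \textup{(H)} holds.
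\item[(iv)] If \textup{(L)} or \textup{(T)} holds and none of \textup{(W)}, \textup{(S)}, \textup{(H)} does, then $d(q_0)=7$. Conversely, if $d(q_0)=7$, then the small rolling neighbourhoods of $q_0$ are saturated. If moreover $q_0$ is regular, then \textup{(L)} holds when $\Delta(q_0)\neq0$, and \textup{(T)} holds when $\Delta(q_0)=0$.
\end{itemize}
At every regular state not covered by these cases, $d(q_0)=8$.
\end{theorem}

Item (i) is essentially in \cite{MCKW}, as is the appearance of warped products in (ii). We reprove (i) briefly in Section \ref{s:zero}. The necessity of (L) and (T) is proved in Subsection \ref{ss:rank4}, and that of (W), (S) and (H) in Subsections \ref{ss:tri}--\ref{ss:sep}. Subsection \ref{ss:conv} contains the converse statements, and Subsection \ref{ss:cor} the proofs of the next two results.

\begin{corollary}\label{cor:control}
Consider the following properties, in which open sets are non-empty:
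\begin{itemize}
\item[(a)] $\hM$ contains a totally geodesic surface, not necessarily complete;
\item[(b)] some open subset of $\hM$ is a twisted product;
\item[(c)] on some open subset, $\hg$ is geodesically equivalent to a Riemannian metric not conformal to it;
\item[(d)] \textup{(S)} holds at some state.
\end{itemize}
All local orbits are open if and only if none of \textup{(a)--(d)} holds, and the system is then completely controllable. For real analytic metrics, the system is completely controllable if and only if none of \textup{(a)--(d)} holds. For smooth metrics, $\dr$ is bracket generating on a dense subset of $Q$ if and only if neither \textup{(c)} nor \textup{(d)} holds.
\end{corollary}

\begin{corollary}\label{cor:six}
Let both metrics be real analytic and let $\hM$ be complete. There is an orbit of dimension $6$ if and only if $K$ is a positive constant, $K\hg$ is Sasakian on the universal cover of $\hM$, and $\hg$ does not have constant curvature.
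\end{corollary}

\begin{remark}
Here are explicit examples.

(1) Let the unit sphere roll against the Heisenberg metric $dx^2+dy^2+(dz+x\,dy-y\,dx)^2$. By (S), the orbit of every state with $0<|\ip Z{\partial_z}|<1$ has dimension $6$.

(2) The function $f=\sqrt{r+y^2}-y$, $r>0$, satisfies $f_y+2ff_r=0$. For the corresponding metric in (H) and $Z_0=\partial_y/f$, formula \eqref{eq:twistG} gives $\Pi=-2(f_{rr}/f)\partial_r\neq0$. The Euclidean plane therefore has orbits of dimension $6$ against it.

(3) Consider the ellipsoid $\sum x_i^2/a_i=1$ in $\R^4$. The tensor $\operatorname{diag}(a_i)-x\otimes x$ annihilates the normal, so it restricts to a solution of \eqref{eq:L}; this is the known geodesic equivalence of the ellipsoid \cite{TM}. Hence $\sum a_iZ_i^2-(\sum x_iZ_i)^2$ is a first integral for the rolling of any surface. If the $a_i$ are distinct, $G$ has simple eigenvalues near the vertices, and there $d=7$ wherever $\Delta\neq0$.
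\end{remark}

\begin{remark}
Two assertions of \cite[Theorem 4.2]{MCKW}, in the arXiv version, need to be amended. Our proofs use neither of them.

Item (iii) there states that $\delta\equiv0$ and $\Pi\ne0$ force $K\neq0$ and $\hg$ to be a product. Let the plane roll against $dr^2+(r+y)^2(dy^2+dz^2)$, $r+y>0$, with $Z_0$ parallel to $\partial_y$. Then (T) holds, and \eqref{eq:twistG} gives $\sigma=0=K$ and $\Pi\neq0$ on $O(q_0)$.

Item (iv)(9) states that in dimension $5$ the fibre of $\hM$ is flat when its warping function has non-zero derivative. But (W) holds, with $\Psi=1$ and $\hat\phi=r^2/2$, for the plane rolling against any cone $dr^2+r^2h$.
\end{remark}

\section{Case $\Pi\equiv0$ on $O(q_0)$}\label{s:zero}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Suppose that $\Pi=0$ on $O=O(q_0)$, so that $\Rol=\delta J$. By Lemma \ref{le:sat} and \eqref{eq:br}, the distribution $\dr\oplus(TO\cap\ker\Gamma_*)$ on $O$ has constant rank and is involutive. It therefore equals $TO$. Thus $O$ projects locally onto a surface $\hat N\subset\hM$ whose unit normal $Z$ is parallel, so $\hat N$ is totally geodesic.

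If $\delta\equiv0$ on $O$, then $\dr$ is involutive on $O$. In that case $\dim O=2$, and $O$ is locally the graph of the differential of an isometry into $\hat N$. Otherwise $O$ is saturated by Lemma \ref{le:sat}, and $\dim O=5$.

Conversely, let $\hat N$ be totally geodesic. The states with $AT_xM=T_{\hx}\hat N$ form an invariant submanifold, on which $\Pi=0$ by the Codazzi equation. The differential of a local isometry into $\hat N$ defines an invariant surface.
\end{proof}

\section{Case $\Pi\neq0$ on $O(q_0)$}\label{s:nonzero}

Until the end of Subsection \ref{ss:sep}, $O$ is a local orbit on which $\Pi$ does not vanish. ``Tangent'' means tangent to $O$.

\begin{lemma}\label{le:basic}
The projection $O\to\hM$ is a submersion, and $\Gamma|_O$ has rank $4$ or $5$. If $O$ is not saturated, then $\delta\neq0$ on an open dense subset of $O$.
\end{lemma}

\begin{proof}
Let $E_1=\Pi/|\Pi|$ and $E_2=Z\times E_1$. Applied to $\Rol$, formula \eqref{eq:br} gives the tangent vectors $(0,u\times\rho,D_u\rho)$, and $\ip{E_2\times\rho}Z=-|\Pi|\ne0$. Together with $\dr$, they show that $O\to\hM$ is a submersion. The field $\Rol$ fixes $\hx$ and moves $Z$, so $\Gamma|_O$ has rank at least $4$.

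Suppose that $\delta=0$ on a non-empty open subset (compare \cite[Section 6.1]{MCKW}). There $(0,0,E_1)$ is tangent. Write $D_{E_2}E_1=hE_2$. Two applications of \eqref{eq:br} with $u=E_2$ give first $(0,-Z,hE_2)$ and then $(0,0,w)$, where
\[
w=(D_{E_2}h)E_2-h^2E_1-GE_1 .
\]
We have $\ip wZ=-|\Pi|\neq0$ and $0=d\delta(0,0,w)=2|\Pi|\ip w{E_2}$. Hence $J$ is tangent on the open subset, and $O$ is saturated.
\end{proof}

\subsection{The Euler Top and its Phase}

Let $\Phi_t$ be the flow of $\Rol$. It fixes $x$ and $\hx$ and is given by the equations of the Euler top,
\begin{equation}\label{eq:top}
\dot A=\rho\times A,\qquad \dot Z=BZ\times Z .
\end{equation}
It is complete, preserves $\sigma$ and commutes with $e^{\theta J}$. Its differential keeps the components $y,v$ of a tangent vector fixed, while
\begin{equation}\label{eq:lin}
\dot w=\rho\times w+B(w\times Z)+(\nabla_vG)Z-dK(y)Z .
\end{equation}
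For $q\in O$ and $X\in T_xM$, we have
\begin{equation}\label{eq:pull}
(\Phi_{-t})_*\big(\lr(X)|_{\Phi_t(q)}\big)\in T_qO\qquad\text{for all }t\in\R .
\end{equation}
Indeed, this is true for small $t$ because $\Rol$ is tangent, and the left-hand side is real analytic in $t$ by \eqref{eq:top} and \eqref{eq:lin}.

Where $\Delta\neq0$, the number $\sigma$ is a regular value of $Z\mapsto\ip{GZ}Z$ on the unit sphere. Hence $Z(t)$ is periodic, with a least period $T$ that depends smoothly on the state. We define the \emph{phase} $\Theta\in\R/2\pi\mathbb Z$ by
\[
\mathcal P(q):=\Phi_{T(q)}(q)=e^{\Theta(q)J}q .
\]
Both $T$ and $\Theta$ are invariant under $\Phi_t$ and $e^{\theta J}$. Since $\Rol=(0,0,GZ)-KJ$, they have locally the form
\begin{equation}\label{eq:phase}
T=T(\hx,\sigma),\qquad \Theta=\Theta_0(\hx,\sigma)-K(x)\,T(\hx,\sigma).
\end{equation}

\begin{proposition}\label{pr:phase}
If $O$ is not saturated and $\Delta\neq0$ on $O$, then $\Theta$ is constant on $O$.
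\end{proposition}

\begin{proof}
Take $q\in O$ with $J\notin T_qO$, and $X\in T_xM$. For $n\geq1$ let $\eta_n$ be the vector $\lr(X)$ at $\mathcal P^n(q)$. We compute $\mathcal P^{-n}_*\eta_n$ in two ways.

From $\mathcal P^{-n}=\Phi_{-nT}$, it differs from $(\Phi_{-nT(q)})_*\eta_n$ by a multiple of $\Rol$. So it lies in $T_qO$, by \eqref{eq:pull}. On the other hand $\mathcal P^{-n}=e^{-n\Theta J}$, and for constant $\theta$ the differential of $e^{\theta J}$ does not change the components $(y,v,w)$. Therefore
\[
\mathcal P^{-n}_*\eta_n=\zeta_n-n\,d\Theta(\zeta_n)J,\qquad \zeta_n=(X,Ae^{n\Theta\iota}X,0)\in T_qQ .
\]
Divide by $n$, and let $n\to\infty$ along a sequence for which $n\Theta(q)\to0$ modulo $2\pi$. We obtain $d\Theta(\lr(X))J\in T_qO$, so $d\Theta(\lr(X))=0$. Such points $q$ are dense in $O$. Hence $\Theta$ is constant along all rolling curves in $O$.
\end{proof}

\subsection{Subcase Where the Gauss Map Has Rank $4$}\label{ss:rank4}

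\begin{proposition}\label{pr:rank4}
Let $q=(x,\hx;A)\in O$.
\begin{itemize}
\item[(a)] Suppose that $\Delta=0$ on $O$ near $q$. Near $\hx$ there are a unit field $\xi$ satisfying \eqref{eq:twist} and a field $n$ such that $S=\xi\odot n$, $\ip\xi Z=0$ and $\ip nZ\neq0$ on $O$ near $q$. In particular \textup{(T)} holds at $q$.
\item[(b)] Suppose that $\Delta(q)\neq0$ and that $\Gamma|_O$ has rank $4$. On $O$ near $q$, both $\sigma$ and $S$ depend only on $\hx$, and there are vector fields $\mu,\lambda$ near $\hx$ with
\begin{equation}\label{eq:weyl}
\nabla_vS=v\odot\mu+\ip\lambda vS\quad\text{for all }v.
\end{equation}
Moreover \textup{(L)} holds at $q$.
\end{itemize}
\end{proposition}

\begin{proof}
Since $\ip{SZ}Z=0$ and $SZ\neq0$, the form $S$ is indefinite.

(a) Here $S$ has one negative, one zero and one positive eigenvalue. So $G$ has simple eigenvalues, and $\sigma$ is the middle one, a smooth function of $\hx$. The form $S$ factors smoothly as $\xi\odot n$. Exactly one of the two factors is orthogonal to $Z$; we call it $\xi$ and normalize it.

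Differentiating $\ip\xi Z=0$ along $\dr$ gives $\ip{\nabla_u\xi}Z=0$ for $u=\xi$ and for $u=Z\times\xi$. By Lemma \ref{le:basic}, this holds at all points near $\hx$, for all $Z$ in an arc of the unit circle of $\xi^\perp$. Thus $\nabla_\xi\xi=0$. Also, the endomorphism $\nabla\xi$ of $\xi^\perp$ has an arc of eigenvectors, so it is scalar. This is \eqref{eq:twist}.

(b) The image under $\Gamma$ of a small neighbourhood of $q$ is a hypersurface. Its fibres over $\hM$ are arcs of trajectories of \eqref{eq:top}, so $\sigma$ depends only on $\hx$. Define a quadratic map $W$ by $\ip{W(z)}v=\ip{(\nabla_vS)z}z$. Differentiating $\ip{SZ}Z=0$ along $\dr$ shows that $W(Z)$ is parallel to $Z$ on these arcs.

Parametrize the null lines of $S$ by a vector $C(s)$ whose components form a basis of the polynomials of degree at most $2$, as in \eqref{eq:C} below. Then $W(C(s))\times C(s)=0$ identically. The components of $C$ have no common complex root, so $W(C(s))$ is $C(s)$ times a polynomial of degree at most $2$. Write this polynomial as $2\ip\mu{C(s)}$. For each $v$, the quadratic form $\nabla_vS-v\odot\mu$ vanishes on the null cone of $S$ and is therefore a multiple of $S$. This gives \eqref{eq:weyl}. As $S$ has rank $3$, the linear equation \eqref{eq:weyl} determines $\mu$ and $\lambda$ uniquely, so they are smooth.

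Now let $(v_1,v_2,z)$ be any positive orthonormal basis. By the Ricci identity,
\[
\ip{(\nabla^2_{v_1,v_2}S-\nabla^2_{v_2,v_1}S)z}z=2\ip{Gz\times z}{Sz}=0 .
\]
By \eqref{eq:weyl}, the left-hand side equals $d\lambda^\flat(v_1,v_2)\ip{Sz}z$. Hence $d\lambda^\flat=0$, and locally $\lambda=\grad l$. The tensor $L=e^{-l}S$ satisfies an equation of the form \eqref{eq:L}, and $LZ=e^{-l}\Pi$ is not parallel to $Z$.
\end{proof}

\subsection{Unsaturated Subcase with $\Delta\ne0$ and Simple Eigenvalues}\label{ss:tri}

We show that this subcase is empty.

\begin{proposition}\label{pr:tri}
If $O$ is not saturated, then either $\Delta\equiv0$ on $O$, or $\Delta\neq0$ and $G$ has a double eigenvalue at every point of $O$.
\end{proposition}

\begin{proof}
If $G$ has a double eigenvalue and $\Pi\neq0$, then $\sigma$ lies strictly between the two eigenvalues, so $\Delta\ne0$. It suffices to prove the converse on $O$, because the set $\{\Delta\neq0\}$ is then open and closed in $O$.

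Suppose that at some point of $O$ we have $\Delta\neq0$ and $G$ has simple eigenvalues. Move this point slightly and shrink $O$ around it. We may then assume that these two conditions, together with $\delta\neq0$ and $J\notin TO$, hold on all of $O$.

\emph{Step 1: $K$ is constant and $\Gamma|_O$ has rank $4$.} By Proposition \ref{pr:phase} and \eqref{eq:phase},
\[
T\,dK(X)=\partial_{\hx}\Theta(u)+\partial_\sigma\Theta\,\ip{(\nabla_uG)Z}Z,\qquad u=AX .
\]
The coefficients $T$, $\partial_{\hx}\Theta$ and $\partial_\sigma\Theta$ are constant along $\Phi_t$. Thus $A(t)\grad K$ is an even polynomial function of $Z(t)$, and it vanishes by Lemma \ref{le:rat}. So $K$ is constant on $O$.

The phase is now a function of $(\hx,Z)$ that is constant on $\Gamma(O)$. By Lemma \ref{le:nonconst}, $\Gamma(O)$ is not open, so the rank is $4$. After shrinking, \eqref{eq:weyl} holds.

\emph{Step 2: transport of a conormal covector.} Fix $q\in O$. Choose a covector at $q$ that annihilates $T_qO$ and takes the value $1$ on $J$, and transport it by $\Phi_t$ for small $t$. It annihilates $\dr$ and $\Rol$, so it has the form
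\[
(y,v,w)\mapsto\ip p{v-Ay}+\ip mw,\qquad \ip mZ=1,\quad\ip m\rho=0 .
\]
In particular $\ip m\Pi=-\delta$. Let $\mathcal Ln=\dot n-\rho\times n-Bn\times Z$ be the linearization of Euler's equation. The equations dual to \eqref{eq:lin}, with $dK=0$, are
\[
\mathcal Lm=0,\qquad \tfrac d{dt}(A^*p)=0,\qquad \ip{\dot p}v=-\ip{(\nabla_vG)Z}m .
\]
Write $p=e+p_3Z$ with $e\perp Z$. The second equation says that $\dot e=\rho\times e$. Put $\beta=\grad\sigma-\delta\lambda$, which does not depend on $t$. By \eqref{eq:weyl}, the third equation becomes
\begin{equation}\label{eq:p}
\rho\times e+p_3\dot Z+\dot p_3Z=-\beta-\ip\mu mZ-\ip\mu Zm .
\end{equation}

Let $n=\delta Z\times e$ and $z=\delta\mu-S\beta$. Then $\dot n=\rho\times n$. Taking the scalar product of \eqref{eq:p} with $\Pi$ and differentiating the result, we find
\[
\ip nZ=0,\qquad \ip n{BZ}=\ip zZ,\qquad \ip n{B\dot Z}=\ip z{\dot Z}.
\]
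This linear system for $n$ has determinant $-\ip{B\dot Z}{\dot Z}=\Delta-\delta|\Pi|^2$. Here we used $\ip{S\dot Z}{\dot Z}=-\Delta$, which is seen by writing $S$ in the orthogonal basis $\Pi,\dot Z,Z$.

The function $|\Pi|^2=\ip{S^2Z}Z$ is not constant in $t$. Otherwise $\ip{S^iZ}Z$ would be constant for $i=0,1,2$, and so would the squares of the coordinates of $Z$ in an eigenbasis. The determinant is thus non-zero on some interval. By Cramer's rule and $\dot Z=BZ\times Z$, the vector $n$ is there a quotient of even polynomials in $Z$. Lemma \ref{le:rat} gives $n=0$. Since the vectors $Z(t)$ span $T_{\hx}\hM$, we conclude that
\[
e=0,\qquad S\beta=\delta\mu .
\]

\emph{Step 3: $\mu=0$.} Put $\chi=\beta+\mu$, so that $B\beta=\delta\chi$. Equation \eqref{eq:p} now splits into
\[
\dot p_3=-\ip\chi Z-\ip\mu m,\qquad p_3\dot Z=-\beta+\ip\chi ZZ-\ip\mu Zm .
\]
Apply $\mathcal L$ to the second equation, using $\mathcal L\dot Z=\mathcal Lm=0$ and $\mathcal LZ=-\dot Z$, and substitute the first. The result is
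\[
\ip\mu{\dot Z}m-\ip\mu m\dot Z=\rho\times\beta+\delta\chi\times Z+\ip\chi{\dot Z}Z .
\]
As $m\times\dot Z=m\times(\rho\times Z)=\rho$, the left-hand side equals $\mu\times\rho$. Hence $\Pi\times\chi+\ip\chi{\dot Z}Z=0$. The scalar product with $\Pi\times Z$ gives $|\Pi|^2\ip\chi Z=0$, so $\chi=0$. Thus $\beta=-\mu$ and $B\mu=0$.

Finally, the Bianchi identity and \eqref{eq:weyl} give
\[
0=\operatorname{div}G=\grad\sigma+4\mu+S\lambda=3\mu+B\lambda .
\]
Taking the scalar product with $\mu$, we get $\mu=0$. Since $q$ was arbitrary, $\nabla_vS=\ip\lambda vS$ on an open subset of $\hM$. The three eigenlines of $G$ are then parallel, so $\hg$ is flat there. This contradicts $\Pi\neq0$.
\end{proof}

\subsection{Unsaturated Subcase with a Double Eigenvalue}\label{ss:sym}

\begin{proposition}\label{pr:sym}
Suppose that $O=O(q_0)$ is not saturated and that $G$ has a double eigenvalue on $O$. Then either \textup{(W)} holds at $q_0$ and $\dim O\geq5$, or \textup{(S)} holds at $q_0$ and $\dim O\geq6$.
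\end{proposition}

\begin{proof}
After shrinking, $G=k+\kappa\,\xi\otimes\xi$ on the open image of $O$ in $\hM$, with $\kappa\neq0$ and $|\xi|=1$. Let $c=\ip\xi Z$ and $s=\sqrt{1-c^2}$. As $\Pi=\kappa c(\xi-cZ)$, neither $c$ nor $s$ vanishes. Put $jv=\xi\times v$ and
\[
E_1=(\xi-cZ)/s,\qquad E_2=Z\times E_1,\qquad F=cE_1-sZ .
\]
Then $(F,E_2)$ is an orthonormal basis of $\xi^\perp$, and
\[
jF=E_2,\qquad E_1'=cF,\qquad Z=c\xi-sF .
\]
We decompose
\[
\nabla_v\xi=\ip v\xi\alpha+(a+bj+N)v',
\]
where $\alpha\perp\xi$, and $N$ is symmetric and trace-free on $\xi^\perp$. Thus $Nj=-jN$, and $N$ is invertible where it is non-zero. The Bianchi identity reads
\begin{equation}\label{eq:bianchi}
\grad k+(\xi\kappa+2a\kappa)\xi+\kappa\alpha=0 .
\end{equation}

We have $\rho=\kappa c(\xi+\omega Z)$ with $\omega=(k-K)/(\kappa c)$. Therefore $T=2\pi/|\kappa c|$ and $\Theta=\pm2\pi\omega$. By Proposition \ref{pr:phase}, $\omega$ is constant on $O$. Changing the sign of $\xi$ if necessary, we have
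\begin{equation}\label{eq:K}
K=k-\omega\kappa c\quad\text{on }O,\qquad\omega\ge0 .
\end{equation}

Write $[Ay,v,w]$ for the vector $(y,v,w+\xi\times\nabla_v\xi)$. This amounts to differentiating $A$ with a metric connection for which $\xi$ is parallel. In this notation,
\[
\lr(X)=[u,u,-j\nabla_u\xi],\qquad dc\,[Ay,v,w]=s\ip w{E_2}.
\]
With $\omega$ the above constant, the field $(0,0,\xi+\omega Z)$ is tangent and has the flow $A\mapsto e^{t\xi}Ae^{\omega t\iota}$. The differential of this flow fixes $y,v$ and replaces the new component $w$ by $e^{t\xi}w$. Pulling back $\dr$, we find that for all $u\perp Z$ and small $t$ the vector
\begin{equation}\label{eq:fourier}
\Big[e^{-\omega tZ}u,\ \ \ip u\xi\xi+e^{tj}u',\ \ -j\big((a+bj)u'+\ip u\xi e^{-tj}\alpha+e^{-2tj}Nu'\big)\Big]
\end{equation}
is tangent. This is a trigonometric sum with frequencies $0,1,2,\omega$. Its part of any given frequency is therefore tangent for all $t$.

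We also use the following fact.
\begin{itemize}
\item[$(*)$] There is no non-empty open subset of $O$ on which all vectors $[0,0,w]$, $w\perp\xi$, are tangent.
\end{itemize}
Indeed, for vector fields $w_1,w_2$ on $\hM$, the bracket of $(0,0,w_1)$ and $(0,0,w_2)$ is $-(0,0,w_1\times w_2)$. So $J$ would be tangent on that subset.

\emph{Step 1: frequencies $2$ and $1$.} The maps $u\mapsto u'$ and $\Lambda u=ju'+(Z\times u)'$ are isomorphisms $Z^\perp\to\xi^\perp$. For the latter, note that $\Lambda E_1=(1+c)E_2$ and $\Lambda E_2=-(1+c)F$.

If $\omega\neq2$, the part of frequency $2$ in \eqref{eq:fourier} shows that $[0,0,jNu']$ is tangent. If $\omega=2$, add the value of that part at $(t,u)=(\pi/4,u)$ to its value at $(0,Z\times u)$. This shows that $[0,0,jN\Lambda u]$ is tangent. In both cases $(*)$ gives $N=0$.

If $\omega\ne1$, the part of frequency $1$ with $u=E_2$ shows that
\begin{equation}\label{eq:horiz}
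[0,v,0]\ \text{is tangent for all }v\perp\xi .
\end{equation}
Taking then $u=E_1$ and using $(*)$, we get $\alpha=0$. If $\omega=1$, add the values of that part at $(\pi/2,u)$ and $(0,Z\times u)$. For $u=E_1$ and $u=-E_2$ this yields the tangent vectors
\begin{equation}\label{eq:res}
[0,(1+c)E_2,-s\alpha],\qquad[0,(1+c)F,-sj\alpha].
\end{equation}
In particular, \eqref{eq:horiz} holds whenever $\alpha=0$.

\emph{Step 2: $\omega=0$.} Suppose that $\omega\neq0$. The part of frequency $0$ with $u=E_2$ is $[0,0,aF+bE_2]$. Differentiating \eqref{eq:K} along it gives $b=0$. For $u=E_1$ that part is then $[0,s\xi,-acE_2]$.

Assume that $a\neq0$ on a non-empty open subset. There $[0,0,F]$ is tangent, and so is
\[
[0,0,\xi+\omega Z]=[0,0,(1+\omega c)\xi-\omega sF].
\]
Since $J$ is not tangent on a dense subset, $1+\omega c\equiv0$ there. This contradicts $dc\,[0,s\xi,-acE_2]=-acs\neq0$. Hence $a=0$, and $[0,\xi,0]$ is tangent.

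Suppose first that $\alpha\equiv0$. Then $\xi$ is parallel, so $k=0$. All vectors $(0,v,0)$ are tangent, hence so are all $(y,0,0)$. Formula \eqref{eq:br} then shows that $KJ$ is tangent, so $K=0$. This contradicts \eqref{eq:K}.

It remains to consider $\omega=1$, on a connected open subset of $O$ where $\alpha\neq0$. Differentiating \eqref{eq:K} along $[0,\xi,0]$ gives $\xi k=c\,\xi\kappa$. Together with \eqref{eq:bianchi}, this yields $\xi k=\xi\kappa=0$ and $\grad k=-\kappa\alpha$. Differentiating \eqref{eq:K} along the vectors \eqref{eq:res} gives
\[
\grad k-c\grad\kappa+(1-c)\kappa\alpha=0 .
\]
Thus $\grad\kappa=-\kappa\alpha$, and $K_0=k-\kappa$ is constant. Differentiating \eqref{eq:K} along $\dr$, we now obtain
\[
dK(A^*E_1)=\kappa(1-c)\ip\alpha F,\qquad dK(A^*E_2)=-\kappa(1-c)\ip\alpha{E_2}.
\]
Since $K-K_0=\kappa(1-c)$, it follows that $|\alpha|=|dK|/|K-K_0|$. The right-hand side depends only on $x$. Differentiating along \eqref{eq:res} and $[0,\xi,0]$ therefore shows that $|\alpha|$ is constant on an open subset of $\hM$.

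From $\nabla_v\xi=\ip v\xi\alpha$ we get $\hat R(\alpha,\xi)\xi=\nabla_\alpha\alpha-|\alpha|^2\alpha$. The scalar product with $\alpha$ gives $k=-|\alpha|^2$. So $k$ is constant, which contradicts $\grad k=-\kappa\alpha\ne0$.

\emph{Step 3: the Sasakian alternative.} We now know that $K=k$ on $O$, that $\nabla_v\xi=(a+bj)v'$, and that $[0,0,\xi]$ and the vectors \eqref{eq:horiz} are tangent. In particular $\dim O\geq5$. The identity $\hat R(v,\xi)\xi=kv$ for $v\perp\xi$ becomes
\begin{equation}\label{eq:ric}
\xi a+a^2-b^2+k=0,\qquad \xi b+2ab=0 .
\end{equation}

The map $\chi(q)=A^*\xi\in TM$ is a submersion near $O$, and $\ker\chi_*$ consists of the vectors $[0,v,t\xi]$. Consider a point of $O$ where $b\neq0$. There $\xi^\perp$ is a contact distribution. Taking a bracket of two fields \eqref{eq:horiz}, we see that all of $\ker\chi_*$ is tangent. Hence $\dim O\geq6$, and $O$ is locally the preimage under $\chi$ of a submanifold $O_1\subset TM$.

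The vector $\chi_*\lr(X)$ is tangent to $O_1$. It projects to $X$, and its vertical part is
\[
A^*\nabla_u\xi=a\big(X-g(X,\chi)\chi\big)+bc\,\iota X .
\]
This endomorphism of $T_xM$ is linear in $(a,b)$ and has determinant $c^2(a^2+b^2)$. Also, $c$ is constant on the local fibres of $\chi$. If $(a,b)$ took two values on such a fibre, subtraction would show that $TO_1$ contains all vertical vectors. Then $O_1$ and $O$ would be open, which is excluded.

The fibres of $\chi$ project onto open subsets of $\hM$. So $a$ and $b$ are locally constant where $b\ne0$. By continuity, $b$ is constant on $O$. If $b\neq0$, then \eqref{eq:ric} gives $a=0$ and $K=k=b^2$, which is (S).

\emph{Step 4: the warped alternative.} Let $b=0$. By \eqref{eq:twistG}, $da$ vanishes on $\xi^\perp$. After shrinking, $\hg=dr^2+f(r)^2h$ with $\xi=\partial_r$. Let $\hat\phi(r)$ be a primitive of $f$, and define $\Psi$ by $\Psi(\hat\phi)=f_r$. Then $\Hess\hat\phi=\Psi(\hat\phi)\hg$ and $k=-\Psi'(\hat\phi)$.

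Suppose that $K$ is constant on $O$. Then $\Psi(t)=c_0-Kt$ for a constant $c_0$. On a surface of constant curvature $K$, the equation $\Hess\phi=(c_0-K\phi)g$ has a local solution with any prescribed $1$-jet. (Use quadratic polynomials if $K=0$, and affine functions restricted to the sphere or hyperboloid otherwise.) So (W) holds.

Suppose that $K$ is not constant on $O$, and choose a point where $dK\neq0$ and $J\notin TO$. A tangent vector $(y,0,tZ)$ at this point is determined by $y$, and $dK(y)=0$ because $K=k$. Hence $\dim(TO\cap\ker\Gamma_*)\le1$. The function $d\hat\phi(Z)$ is constant along rolling curves, so $\Gamma|_O$ has rank $4$. Thus $\dim O=5$.

The tangent spaces of the fibres of $O\to M$ are then spanned by $[0,0,\xi]$ and the vectors \eqref{eq:horiz}, all of which annihilate $\hat\phi$. Therefore $\hat\phi(\hx)=\phi(x)$ on $O$ near $q_0$, for a function $\phi$ on $M$. Differentiating twice along $\dr$ gives $d\phi=d\hat\phi\circ A$ and $\Hess\phi=\Psi(\phi)g$. This is (W).
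\end{proof}

\subsection{Unsaturated Subcase with $\Delta\equiv0$}\label{ss:sep}

We begin with coordinates that also serve for the converse. Let $\xi$ satisfy \eqref{eq:twist}. Take positive orthonormal frames $(X_1,X_2)$ on $M$ and $(\xi,n_1,n_2)$ on $\hM$, and put $\gamma=g(\nabla X_1,X_2)$ and $\hat\gamma=\ip{\nabla n_1}{n_2}$. On the set where $\ip Z\xi=0$ and $\ip Z{n_1}>0$, define coordinates $(x,\hx,\tau,\psi)$ by
\[
Z=\frac{n_1+\sinh\tau\,n_2}{\cosh\tau},\qquad
E:=Z\times\xi=\frac{\sinh\tau\,n_1-n_2}{\cosh\tau},\qquad
AX_1=\cos\psi\,\xi+\sin\psi\,E .
\]
Then $J=\partial_\psi$. With $u=AX$, the relations $\ip{D_uZ}E=0$ and $\ip{D_u(AX_1)}{AX_2}=\gamma(X)$ give
\begin{equation}\label{eq:coord}
\lr(X)\tau=-\hat\gamma(u)\cosh\tau,\qquad \lr(X)\psi=\gamma(X)-a\ip uE .
\end{equation}

\begin{proposition}\label{pr:sep}
If $O=O(q_0)$ is not saturated and $\Delta\equiv0$ on $O$, then \textup{(H)} holds at $q_0$ and $\dim O\geq6$.
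\end{proposition}

\begin{proof}
Shrink $O$ so that Proposition \ref{pr:rank4}(a) applies on all of it. Choose $n_1$ so that $n'=\eta n_1$ and $\ip Z{n_1}>0$; here $\eta\neq0$. Then
\[
\rho=\frac\eta{\cosh\tau}\,\xi+\delta Z,\qquad \Rol=\eta\,\partial_\tau+\delta\,\partial_\psi ,
\]
and $\epsilon=\delta/\eta$ is a smooth function of $(x,\hx)$.

We work first on the open dense subset where $\delta\neq0$ and $J\notin TO$. By \eqref{eq:pull}, the image of $T_qO$ in $T_xM\oplus T_{\hx}\hM$ contains all $(X,A(t)X)$. It therefore contains their derivatives $(0,\rho(t)\times A(t)X)$, which fill $0\oplus\rho(t)^\perp$. The direction of $\rho(t)$ is not constant, so $O\to M\times\hM$ is a submersion. It follows that $(x,\hx,\tau)$ are local coordinates on $O$. Since $\Rol$ is tangent, $O$ is locally a graph
\[
\psi=\psi_0(x,\hx)+\epsilon(x,\hx)\,\tau .
\]
By \eqref{eq:coord}, the invariance of this graph means that
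\begin{equation}\label{eq:graph}
(d\psi_0+\tau\,d\epsilon)(X,u)-\epsilon\hat\gamma(u)\cosh\tau=\gamma(X)-a\ip uE .
\end{equation}

Take $u=\xi$, that is, $X=\cos\psi\,X_1-\sin\psi\,X_2$. For fixed $(x,\hx)$, the functions
\[
1,\quad\tau,\quad\cosh\tau,\quad\cos\psi,\quad\sin\psi,\quad\tau\cos\psi,\quad\tau\sin\psi
\]
of $\tau$ are linearly independent, because $\epsilon\neq0$. Hence
\[
d_x\psi_0=\gamma,\qquad d_x\epsilon=0,\qquad \xi\psi_0=\xi\epsilon=\hat\gamma(\xi)=0 .
\]
In particular $\gamma$ is closed, so $K=0$. Now take $u=E$ in \eqref{eq:graph} and multiply by $\cosh\tau$:
\[
(n_1\psi_0+\tau\,n_1\epsilon)\sinh\tau-(n_2\psi_0+\tau\,n_2\epsilon)-\epsilon\hat\gamma(n_1)\sinh\tau\cosh\tau+(\epsilon\hat\gamma(n_2)+a)\cosh\tau=0 .
\]
Linear independence gives $d\epsilon=0$, $\hat\gamma(n_1)=0$ and $\epsilon\hat\gamma(n_2)=-a$.

By density, $\epsilon$ is a non-zero constant on $O$, and the relations for $K$ and $\hat\gamma$ hold near $x_0$ and $\hx_0$. Let $\nu=1/\epsilon$, and let $\theta^0,\theta^1,\theta^2$ be the coframe dual to $\xi,n_1,n_2$. Then $\hat\gamma=-\nu a\theta^2$, and the structure equations are
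\[
d\theta^0=0,\qquad d\theta^1=\varphi\wedge\theta^1,\qquad d\theta^2=\varphi\wedge\theta^2,\qquad\text{where }\varphi=a(\theta^0-\nu\theta^1).
\]
The identity $d^2\theta^1=0$ gives $n_2a=0$, so $d\varphi$ is a multiple of $\theta^0\wedge\theta^1$. Then $d^2\theta^2=0$ gives $d\varphi=0$. Write $\varphi=d\log f$. The forms $\theta^0$, $\theta^1/f$, $\theta^2/f$ are closed, so they equal $dr$, $dy$, $dz$ in suitable local coordinates. Finally, $df=af(dr-\nu f\,dy)$ says that $f_z=0$ and $f_y+\nu ff_r=0$.
\end{proof}

\subsection{Converse Statements and End of the Proof}\label{ss:conv}

\begin{proposition}\label{pr:conv}
At any state $q_0$, each of \textup{(L)} and \textup{(T)} implies $d(q_0)\le7$, and \textup{(S)} implies $d(q_0)\leq6$. If $\Pi(q_0)\neq0$, then \textup{(H)} implies $d(q_0)\le6$, \textup{(W)} implies $d(q_0)\le5$, and \textup{(W)} excludes both \textup{(S)} and \textup{(H)}.
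\end{proposition}

\begin{proof}
In each case we give an invariant submanifold through $q_0$.

(L) For $u\perp Z$ we have $D_u\ip{LZ}Z=2\ip uZ\ip\mu Z=0$. So $\ip{LZ}Z$ is a first integral. Its differential at $q_0$ is non-zero, since $Z_0$ is not an eigenvector.

(T) By \eqref{eq:twist}, $D_u\ip\xi Z=-a\ip u\xi\ip\xi Z$. So the hypersurface $\ip\xi Z=0$ is invariant.

(S) Give $TM\oplus\R$ its natural cross product, and extend $A$ to an isometry $\bar A$ sending $(0,1)$ to $Z$. The metric connection $\nabla_X\zeta+bX\times\zeta$ on $TM\oplus\R$ has curvature $\zeta\mapsto(b^2-K)(X\times Y)\times\zeta$, which vanishes. Let $\zeta$ be its local parallel section with $\bar A_0\zeta(x_0)=\xi(\hx_0)$. Along a rolling curve, $\bar A^{-1}\xi$ is parallel for the same connection. Hence the $6$-dimensional submanifold $\bar A\zeta(x)=\xi(\hx)$ is invariant.

(H) The surfaces $z=\mathrm{const}$ are totally geodesic, so $\Pi(q_0)\neq0$ implies $dy(Z_0)\neq0$. Replacing $(y,\nu)$ by $(-y,-\nu)$ and $z$ by $-z$ where necessary, we can use \eqref{eq:coord} with $n_1=\partial_y/f$, $n_2=\partial_z/f$ and a parallel frame on $M$. Then $\gamma=0$ and $\hat\gamma=(f_y/f^2)\ip{n_2}\cdot=-\nu a\ip{n_2}\cdot$. So
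\[
\lr(X)\tau=-\nu a\ip uE=\nu\,\lr(X)\psi .
\]
Thus $\tau-\nu\psi$ is a first integral on the invariant hypersurface $\ip\xi Z=0$.

(W) Let $\xi$ be the unit field along $\grad\hat\phi$, and let $k=-\Psi'(\hat\phi)$. The Ricci identity gives
\begin{equation}\label{eq:null}
\hat R(v,w)\xi=k\big(\ip w\xi v-\ip v\xi w\big),
\end{equation}
which means that $G=k+\kappa\,\xi\otimes\xi$ for some $\kappa$. As $\Pi(q_0)\neq0$, we have $\kappa\neq0$ and $d\hat\phi(Z_0)\ne0$. Put $e_0=\phi-\hat\phi$ and $e_1=d\phi-d\hat\phi\circ A$. Evaluating on $(0,Z,0)$ and on $(0,0,w)$ with $w\perp Z$ shows that $(e_0,e_1)$ has rank $3$ at $q_0$. Moreover,
\[
D_ue_0=e_1(X),\qquad D_ue_1=\big(\Psi(\phi)-\Psi(\hat\phi)\big)g(X,\cdot).
\]
So the equations $e_0=0$, $e_1=0$ define an invariant submanifold of dimension $5$.

Under (S), a direct computation gives \eqref{eq:null} with $k=b^2$. The double eigenspace of $G$ is then a contact distribution, whereas under (W) it is integrable. Under (H), the form $S$ vanishes on $\xi^\perp$ by \eqref{eq:twistG}, so $\Delta(q_0)=0$. Under (W), $G$ has a double eigenvalue, so $\Delta(q_0)\neq0$.
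\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)--(iv)]
Take $O=O(q_0)$ of dimension $d(q_0)$, with $\Pi\ne0$ on $O$. If $O$ is saturated, then $\dim O\geq7$ by Lemma \ref{le:basic}. If it is not, Propositions \ref{pr:tri}, \ref{pr:sym}, \ref{pr:sep} and \ref{pr:conv} leave two possibilities: (W) holds and $\dim O=5$, or one of (S), (H) holds and $\dim O=6$. Together with Proposition \ref{pr:conv}, this proves (ii), (iii) and the first assertion of (iv).

If $d(q_0)=7$, then $O$ is saturated and $\Gamma|_O$ has rank $4$. At a regular state, Proposition \ref{pr:rank4} gives (L) or (T). The last assertion of the theorem follows.
\end{proof}

\subsection{Consequences for Controllability}\label{ss:cor}

\begin{proof}[Proof of Corollary \ref{cor:control}]
A non-open local orbit contains a regular state, and Theorem \ref{main} applies there. Case (i) gives (a), each of (W), (H), (T) gives (b), (L) gives (c), and (S) gives (d). Conversely, each of (a)--(d) produces a state with $d<8$, by Theorem \ref{main}(i) and Proposition \ref{pr:conv}. If all orbits are open, there is only one, because $Q$ is connected. For analytic metrics, $d(q)$ is the dimension of the orbit of $q$, which gives the converse.

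Each of (c) and (d) gives $d<8$ on an open subset of $Q$, and $\dr$ is not bracket generating at any point of that subset. Conversely, suppose that $\dr$ is nowhere bracket generating on some open set. On a smaller open set $U$ its Lie algebra has constant rank, so $d<8$ on $U$ by the Frobenius theorem.

If $G$ is scalar on the projection of $U$, then $\hg$ has locally constant curvature there, by Schur's lemma. In Beltrami's projective coordinates it is geodesically equivalent to every constant Euclidean metric, so (c) holds. Otherwise $U$ contains a state with $\Delta\neq0$, at which (W), (S) or (L) holds. Finally, (W) implies (c), because $\grad\hat\phi\otimes\grad\hat\phi$ solves \eqref{eq:L}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:six}]
Under the stated conditions there is a state with $\Pi\ne0$. Condition (S) holds there, so its orbit has dimension $6$.

Conversely, an orbit of dimension $6$ contains a state with $\Pi\neq0$, by Theorem \ref{main}(i). So $\hg$ does not have constant curvature, and (S) or (H) holds at that state. Under (S), the field $\xi$ is Killing. Local Killing fields of a simply connected analytic Riemannian manifold extend globally \cite{Nom}, and the identities in (S) extend by analyticity.

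It remains to exclude (H). Let $n_1=\partial_y/f$, $n_2=\partial_z/f$, $a=f_r/f$ and $\zeta=\nu\xi+n_1$. The Hopf equation gives
\begin{gather*}
\zeta f=0,\qquad \zeta a=-\nu a^2,\qquad[\zeta,n_2]=0,\\
\nabla_\zeta\xi=an_1,\qquad\nabla_\zeta n_1=-a\xi,\qquad\nabla_\zeta n_2=0,\qquad\nabla_{n_2}n_2=a(\nu n_1-\xi).
\end{gather*}
Hence the plane spanned by $\zeta$ and $n_2$ has sectional curvature $-a^2$. Since $\hg$ is not flat, there is a point where $a=a_0\ne0$. Along the integral curve of $\zeta$ from this point, $a(t)=a_0/(1+\nu a_0t)$.

With this function $a(t)$ prescribed, the equations for the curve and its frame form an analytic differential equation on the frame bundle. The curve has constant speed and $\hM$ is complete, so the solution exists for all $t$ between $0$ and $t_*=-1/(\nu a_0)$. By analyticity, the sectional curvature of the corresponding plane remains $-a(t)^2$. This is unbounded as $t\to t_*$, although the curve stays in a compact ball. We have reached a contradiction.
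\end{proof}

\section{Appendix}

In this section $x$ and $\hx$ are fixed, and $B$ has simple eigenvalues $b_1<b_2<b_3$. We consider solutions of \eqref{eq:top} with $\Delta\neq0$, that is, those for which $\delta=\ip{BZ}Z$ is not an eigenvalue of $B$.

\begin{lemma}\label{le:rat}
Let $n(t)\perp Z(t)$ solve $\dot n=BZ\times n$. Suppose that, on some interval, the components of $n(t)$ are quotients of even polynomials in $Z(t)$. Then $n=0$.
\end{lemma}

\begin{proof}
In a suitable positive orthonormal basis, $S=\pm\operatorname{diag}(a_1^{-2},a_2^{-2},-a_3^{-2})$ with $a_i>0$ and $a_1\neq a_2$. Put
\begin{equation}\label{eq:C}
C(s)=\big(a_1(1-s^2),\ 2a_2s,\ a_3(1+s^2)\big).
\end{equation}
In this proof a prime denotes $d/ds$. The polynomial
\[
P=\ip CC=(a_1^2+a_3^2)(s^4+1)+2(2a_2^2+a_3^2-a_1^2)s^2
\]
has four simple complex roots, because $2a_2^2+a_3^2-a_1^2\neq\pm(a_1^2+a_3^2)$. A direct computation gives $SC=\gamma\,C\times C'$ with $\gamma=\mp(2a_1a_2a_3)^{-1}$. Hence
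\begin{equation}\label{eq:BC}
BC\times C=\gamma\big(PC'-\tfrac12P'C\big).
\end{equation}

On a subinterval write $Z=\pm C(s)/\sqrt{P(s)}$. By \eqref{eq:BC}, Euler's equation becomes $\dot s=\pm\gamma\sqrt P$, with the same sign. By hypothesis $n$ is a rational function of $s$, and it satisfies
\[
n'=\frac{BC}{\gamma P}\times n .
\]
Its finite poles can only be roots $s_0$ of $P$. The residue of the coefficient matrix at $s_0$ is complex skew-symmetric, and by \eqref{eq:BC} it sends $C(s_0)\ne0$ to $-\frac12C(s_0)$. Its eigenvalues are therefore $0,\pm\frac12$. A pole of $n$ of order $k\geq1$ would make $-k$ an eigenvalue. So $n$ is a polynomial in $s$. It is real and has constant length, hence it is constant. Being orthogonal to all $C(s)$, it is zero.
\end{proof}

\begin{lemma}\label{le:nonconst}
The phase $\Theta$ is not constant on any non-empty open subset of $\{\Delta\neq0\}$ in the fibre of $Q$ over $(x,\hx)$.
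\end{lemma}

\begin{proof}
Consider the $1$-form $\vartheta(0,0,w)=\ip wZ$ on the fibre. By \eqref{eq:lin},
\[
\tfrac d{dt}\ip wZ=\ip{w\times Z}{BZ}=\tfrac12d\delta(0,0,w),
\]
so $\Phi_t^*\vartheta=\vartheta+\frac t2d\delta$. Also, $\vartheta$ is invariant under $e^{\theta J}$, with $\vartheta(J)=1$ and $\vartheta(\Rol)=\delta$. Computing $\mathcal P^*\vartheta$ from the two expressions for $\mathcal P$, we obtain
\[
d\Theta=\tfrac12T\,d\delta+\delta\,dT .
\]
This is the differentiated form of Montgomery's formula \cite{Mont}. If $\Theta$ were constant on an open set, then $\delta T^2$ would be constant on an interval of values of $\delta$.

Replacing $B$ by $-B$ if necessary, we may assume that this interval lies in $]b_2,b_3[$. There the period is given by the classical formula \cite[\S37]{LL}
\[
T=\frac4{\sqrt{(b_3-b_2)(\delta-b_1)}}\int_0^{\pi/2}\frac{d\theta}{\sqrt{1-m\sin^2\theta}},\qquad
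1-m=\frac{(b_3-b_1)(\delta-b_2)}{(b_3-b_2)(\delta-b_1)} .
\]
By analyticity, $\delta T^2$ would be a non-zero constant on all of $]b_2,b_3[$. As $\delta\to b_2$, however, $T$ is asymptotic to a positive multiple of $-\log(\delta-b_2)$. So $|\delta|T^2$ tends to $\infty$ if $b_2\neq0$, and to $0$ if $b_2=0$. This is a contradiction.
\end{proof}

\end{document}
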